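# Exact approachability with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer and Solan characterized the sets all of whose neighborhoods can be approached with bounded memory, where the memory may grow as the neighborhood shrinks. We ask when a single finite automaton approaches the set itself. For a closed semialgebraic set, this happens if and only if it contains a closed convex set such that finitely many mixed actions suffice to force every half-space around that convex set. The automaton can then disclose its state to the opponent at no loss. For convex semialgebraic targets the condition is decidable. Semialgebraicity cannot be dropped: some convex set is approached by a two-state automaton whose state is hidden, and by no automaton whose state is observed. Bounded recall is strictly weaker than automata for exact approachability, but one payoff-irrelevant bit per stage closes the gap.

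*Keywords:* Approachability; Vector payoffs; Automata; Bounded recall; Private memory; Zero-determinant strategies

## 1. Introduction

Blackwell (1956) asked to which sets a player can steer the average payoff of a repeated game with vector payoffs, whatever the opponent does. He settled the convex case, and Hou (1971) and Spinat (2002) settled the general one. Lehrer and Solan (2009) restricted the player to finite automata or to bounded recall. They showed that under either restriction a closed set can be approached to any precision if and only if it contains a convex approachable set. Their strategies depend on the precision, and their memory grows with it. Later work on bounded recall, such as Zapechelnyuk (2008) and Schneider and Vodrahalli (2024), also studies the error that a given memory leaves.

This paper asks when no error is left. Which sets are approached by *one* finite automaton?

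For a closed convex set $G$ the answer differs from Blackwell's by a closure. Let the opponent assign a reply to each mixed action of the player, and take the convex hull of the resulting expected payoffs. Then $G$ is approachable if and only if it meets the closure of every such hull. We show that a semialgebraic $G$ is approached by an automaton if and only if it meets every such hull itself. Equivalently, finitely many mixed actions, which we call a *menu*, suffice to force all the half-spaces containing $G$. A nonconvex closed semialgebraic set is approached by an automaton if and only if it contains a convex set with a menu.

The main difficulty is necessity. The automata of Lehrer and Solan have random transitions and unobserved states, so from the opponent's viewpoint one automaton may use infinitely many mixed actions. This is a real advantage: we give a convex set without a menu that is approached with two hidden states. Our theorem says that the advantage disappears for every target defined by polynomial inequalities.

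The closest exact results concern linear relations between payoffs. Press and Dyson (2012) found memory-one strategies that enforce such a relation, and Ueda (2022) determined when these exist. Ueda and Tanaka (2020) gave an example enforcing two relations at once. Dimou and McAvoy (2025), working with expected discounted payoffs, showed that a single enforceable relation can be enforced by mixing between two fixed mixed actions. A single relation corresponds to the target $\{0\}\subset\mathbb R$, for which no gap between finite and infinite memory arises.

Once a menu is fixed the game is essentially turn-based. Our sufficiency proof is therefore a relative of the finite-memory results for multi-dimensional mean-payoff and energy games (Velner et al., 2015), where lexicographic half-spaces also appear (Jurdziński et al., 2015). That hidden random memory can help is known in other models (Cristau et al., 2010; Hansen et al., 2025). Our necessity proof borrows the iteration operator $\sharp$ from the theory of probabilistic automata (see Fijalkow et al., 2015). Its main new step is a descent on the dimension of a set of beliefs.

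Section 2 gives an example, and Section 3 states the results. Section 4 applies them to decidability, no-regret play and linear relations. Section 5 contains the proofs.

## 2. An example

Player 1 chooses a row of the following game, whose payoffs we write as $(x,y)$.

| | $L$ | $R$ |
|---|---|---|
| $T$ | $(0,0)$ | $(1,0)$ |
| $B$ | $(1,0)$ | $(0,1)$ |

For an integer $a\ge2$ let $F_a=\{(x,y)\in[0,1]^2: y\ge x^a/4\}$. If player 2 plays $R$ with probability $q$ and player 1 plays $B$ with the same probability, the expected payoff is $(2q(1-q),q^2)\in F_a$. By Blackwell's criterion the convex set $F_a$ is approachable. By Lehrer and Solan (2009), each of its neighborhoods is approached by an automaton.

Now let player 2 reply $R$ to the pure action $T$, and $L$ to every other mixed action. The expected payoffs fill the segment $(0,1]\times\{0\}$. Its closure meets $F_a$, but the segment does not. Our results then show that no automaton approaches $F_a$, however large $a$ is.

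The same segment misses the compact convex set

$$F_\infty=\{(x,y)\in[0,1]^2: y\ge\psi(x)\},\qquad \psi(x)=\tfrac x4\,16^{-1/x},\quad\psi(0)=0 .$$

Yet $F_\infty$ is approached by an automaton with two states, *awake* and *asleep*. When awake it plays both rows with probability $1/2$, and when asleep it plays $T$. It is awake at the start and after every $R$. After $L$, an awake automaton falls asleep with probability $1/2$, and a sleeping one stays asleep. The automaton works because player 2 is never sure that it is asleep. His doubt decays exponentially, which is enough for $F_\infty$ but not for $F_a$.

## 3. The model and main results

### 3.1. Repeated games with vector payoffs

The players have finite action sets $I$ and $J$. The payoffs $v(i,j)\in[-1,1]^d$ are extended linearly to mixed actions. At each stage the players choose actions simultaneously and then observe them. The average payoff over the first $n$ stages is $\bar x_n$, and $d(x,F)$ is the Euclidean distance from $x$ to $F$. Target sets are nonempty.

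**Definition 1.** A strategy $\sigma$ of player 1 *approaches* $F$ if for all $\varepsilon,\eta>0$ there is $N$ such that every strategy $\tau$ of player 2 satisfies

$$\mathbf P_{\sigma,\tau}\Big(\sup_{n\ge N}d(\bar x_n,F)\ge\varepsilon\Big)<\eta .$$

For $p\in\Delta(I)$ put $H(p)=\operatorname{conv}\{v(p,j):j\in J\}$. We say that $p$ *forces* every set containing $H(p)$. A *reply function* is an arbitrary map $r:\Delta(I)\to J$.

**Definition 2.** A finite set $X\subset\Delta(I)$ is a *menu* for a convex set $G$ if $G$ meets $\operatorname{conv}\{v(p,r(p)):p\in X\}$ for every reply function $r$.

If $G$ is closed, the separation theorem shows that $X$ is a menu if and only if every closed half-space containing $G$ is forced by some $p\in X$.

Write $z<_{\rm lex}0$ if $z\ne0$ and the first nonzero coordinate of $z$ is negative, and $z\ge_{\rm lex}0$ otherwise. A *lexicographic half-space* is a set

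$$\{x\in\mathbb R^d:\varphi(x,1)\ge_{\rm lex}0\},\tag{1}$$

where $\varphi=(\varphi_1,\dots,\varphi_{d+1})$ is a linear map of $\mathbb R^{d+1}$ to itself. Both this set and its complement are convex.

### 3.2. Strategies with bounded memory

We use the model of Lehrer and Solan (2009). An *automaton* has finitely many states and a random initial state. In state $s$ it plays a mixed action $p_s$. It then draws its next state from a distribution that depends on $s$ and on the pair of actions played. Player 2 does not observe the states.

An automaton approaches $F$ *openly* if Definition 1 holds even when $\tau$ may depend on the current and past states.

A *bounded-recall strategy* is an automaton whose state is the list of the last $k$ action pairs, for some $k$, starting from a fixed virtual list. Player 2 can compute this state, so such a strategy approaches openly whatever it approaches.

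### 3.3. The main results

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

**Theorem 1.** *For a closed semialgebraic set $F\subseteq\mathbb R^d$, each of the following conditions implies the other two.*

1. *$F$ contains a convex set that has a menu.*
2. *Some automaton approaches $F$ openly.*
3. *Some automaton approaches $F$.*

*Conditions 1 and 2 are equivalent for every closed set.*

The existence of a menu can be tested without searching for one.

**Theorem 2.** *For a convex set $G\subseteq\mathbb R^d$, the following are equivalent.*

(a) *$G$ has a menu.*

(b) *$G$ meets $\operatorname{conv}\{v(p,r(p)):p\in\Delta(I)\}$ for every reply function $r$.*

(c) *Every lexicographic half-space containing $G$ is forced by some mixed action.*

**Remark 1.** Blackwell proved that a closed convex set $G$ is approachable if and only if every closed half-space containing it is forced. By separation and compactness of $\Delta(I)$, this is condition (b) with the hull replaced by its closure.

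The next two results mark the limits of Theorem 1.

**Theorem 3.** *In the game of Section 2, the compact convex set $F_\infty$ is approached by a two-state automaton, but no automaton approaches it openly.*

**Theorem 4.** (i) *There is a game with $d=1$ in which $\{0\}$ is approached openly by a two-state automaton, but by no bounded-recall strategy.*

(ii) *Suppose that $I=I_0\times\{0,1\}$ and that payoffs do not depend on the second coordinate. Then a closed set is approached by a bounded-recall strategy if and only if it contains a convex set that has a menu.*

We leave open the characterization for hidden states and arbitrary closed sets, and the characterization for bounded recall in arbitrary games.

## 4. Implications: Decidability, no-regret and linear relations

### 4.1. Deciding whether an automaton exists

**Corollary 1.** *Given a game with rational payoffs and a closed convex set described by polynomial inequalities with rational coefficients, one can decide whether some automaton approaches the set.*

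Indeed, condition (c) of Theorem 2 is a first-order sentence over the reals, so Tarski's (1951) procedure applies. No bound on the number of states is part of the input.

### 4.2. Regret-free strategies

Let $u:I\times J\to[0,1]$ be a utility function, and put $v(i,j)=(u(i,j)-u(a,j))_{a\in I}$. Having no regret corresponds to approaching the nonnegative orthant.

**Corollary 2.** *Some automaton approaches the orthant if and only if one action is a best reply to every $j\in J$.*

*Proof.* Playing such an action forever approaches the orthant. Conversely, let $X$ be a menu for the orthant. For each $\lambda\in\Delta(I)$ some $p\in X$ forces $\{x:\lambda\cdot x\ge0\}$, that is, $u(p,\cdot)\ge u(\lambda,\cdot)$. So the polytope $\{u(\lambda,\cdot):\lambda\in\Delta(I)\}$ has finitely many Pareto-maximal points. Every $q\in\Delta(J)$ with full support is therefore maximized on it at a single vertex. This vertex is locally constant in $q$, hence constant. By continuity the corresponding pure action is a best reply to every $j$. ∎

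This is in the spirit of Hellman and Cover (1970), who showed that finite memory leaves a positive error in hypothesis testing.

### 4.3. Enforcing linear relations

Enforcing $d$ linear relations between long-run payoffs amounts to approaching $\{0\}\subset\mathbb R^d$ in an auxiliary game.

**Corollary 3.** *Some automaton approaches $\{0\}$ if and only if there is a finite $X\subset\Delta(I)$ such that for every $\lambda\in\mathbb R^d$ some $p\in X$ satisfies $\lambda\cdot v(p,j)\ge0$ for all $j$.*

For $d=1$ there are only two directions, so the condition holds whenever $\{0\}$ is approachable. For $d=2$ it can fail. Take the game $v$ of Section 4.2 with $I=J=\{1,2\}$ and $u(i,j)=\mathbf 1_{\{i=j\}}$. Let player 1 also choose $c\in\{0,1\}^2$, and let the payoff be $(v(i,j)-c)/2$. Against any mixed action, a best reply has expected $v$ in $[0,1]^2$, which a random $c$ cancels. So $\{0\}$ is approachable. The marginals of a menu for $\{0\}$ would form a menu for the orthant, contrary to Corollary 2. Thus two relations may be jointly enforceable only with infinite memory.

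## 5. Proofs

Condition 2 of Theorem 1 trivially implies condition 3. The theorem therefore reduces to three lemmas.

**Lemma 1.** *If $F$ contains a convex set with a menu, then some automaton approaches $F$ openly, from every initial state.*

**Lemma 2.** *If an automaton approaches a closed set $F$ openly, then $F$ contains a polytope with a menu.*

**Lemma 3.** *If an automaton approaches a closed semialgebraic set $F$, then $F$ contains a convex set with a menu.*

We begin with Theorem 2, which is used in the proof of Lemma 3.

### 5.1. Proof of Theorem 2

(a)⇒(c). Suppose that a lexicographic half-space contains $G$ and is not forced. Since it is convex, we can choose $r(p)$ with $v(p,r(p))$ outside it, for every $p$. Its complement is convex, so no finite set is a menu.

(c)⇒(b). We use lexicographic separation (see Martínez-Legaz and Singer, 1987): if $C$ and $G$ are disjoint convex subsets of an $m$-dimensional affine space, some list of $m+1$ affine functions is lexicographically negative on $C$ and positive on $G$. Indeed, if either set is empty, a constant function will do. Otherwise take a nonconstant affine function that is nonpositive on $C$ and nonnegative on $G$, and continue by induction in its zero set.

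If the hull in (b) misses $G$, we thus obtain a lexicographic half-space that contains $G$ and misses every $v(p,r(p))$. It is not forced.

(b)⇒(a). For each $r$ there is a finite set $X_r$ such that $G$ meets $\operatorname{conv}\{v(p,r(p)):p\in X_r\}$. The reply functions that agree with $r$ on $X_r$ form an open subset of the compact product space $J^{\Delta(I)}$. Take a finite subcover. The union of the corresponding sets $X_r$ is a menu. ∎

### 5.2. Proof of Lemma 1

Let $X$ be a menu for $G\subseteq F$. For each of the finitely many restrictions of reply functions to $X$, choose a point of $G$ in the corresponding hull. Let $Y$ be the set of chosen points, so that $\operatorname{conv}Y\subseteq F$.

For every $\lambda\in\mathbb R^d$ there are $p\in X$ and $y\in Y$ with

$$\lambda\cdot(v(p,j)-y)\le0\qquad\text{for all }j.\tag{2}$$

To see this, let $y$ maximize $\lambda$ on $Y$. If every $p\in X$ had a reply violating (2), the point chosen for these replies would exceed the maximum.

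Let $\mathcal U$ be the set of nonzero vectors $v(p,j)-y$ with $p\in X$, $j\in J$, $y\in Y$, and consider the polytope

$$Z=\sum_{u\in\mathcal U}[-u,u].$$

The states of the automaton are the vertices of $Z$. For a vertex $s$, choose $\lambda$ whose unique maximizer on $Z$ is $s$. Then $\lambda\cdot u\ne0$ for all $u\in\mathcal U$, and $s=\sum_u\operatorname{sign}(\lambda\cdot u)\,u$. Let $(p_s,y_s)$ satisfy (2) for this $\lambda$. The vector $v(p_s,j)-y_s$ is either zero or appears in the last sum with coefficient $-1$. Hence

$$s+v(p_s,j)-y_s\in Z .$$

In state $s$ the automaton plays $p_s$. After observing $j$, it moves to a random vertex whose mean is this point of $Z$.

The variables $\xi_t=v(i_t,j_t)-y_{s_t}-(s_{t+1}-s_t)$ are bounded martingale differences, even if player 2 sees the states. Moreover,

$$\bar x_n=\frac1n\sum_{t\le n}y_{s_t}+\frac{s_{n+1}-s_1}{n}+\frac1n\sum_{t\le n}\xi_t .$$

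The first term lies in $F$. The Azuma–Hoeffding inequality and a union bound over $n\ge N$ give Definition 1. ∎

### 5.3. Proof of Lemma 2

The following notation is also used in later sections. Let $M_j$ be the transition matrix of the state when player 2 plays $j$, averaged over the action of player 1. Uniform independent play by player 2 makes the state a Markov chain. Fix a recurrent class $S$ of this chain that is reached within some number $n_0$ of stages with probability $\beta>0$. The class $S$ is closed under every $M_j$, and we restrict these matrices to it.

Let $\Omega$ be the polytope of all $\mu\in\Delta(S\times J)$ satisfying

$$\sum_j\mu(s',j)=\sum_{s,j}\mu(s,j)M_j(s,s')\qquad(s'\in S).\tag{3}$$

Let $G$ be its image under $\mu\mapsto x_\mu=\sum_{s,j}\mu(s,j)v(p_s,j)$.

Suppose that $\mu\in\Omega$ has full support. Let player 2 play uniformly until the state enters $S$, and afterwards play $\mu(\cdot\mid s)$ in state $s$. The resulting chain on $S$ is irreducible, so $\bar x_n\to x_\mu$ with probability at least $\beta$. Hence $x_\mu\in F$. Uniform play provides one element of $\Omega$ with full support, so such elements are dense in $\Omega$. Therefore $G\subseteq F$.

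Given a reply function $r$, take a stationary distribution $b$ of the chain in which player 2 plays $r(p_s)$ in state $s$. Then $\sum_s b_sv(p_s,r(p_s))\in G$. So $\{p_s:s\in S\}$ is a menu for $G$. ∎

### 5.4. Proof of Lemma 3

Player 2 can no longer respond to the state. We construct instead a semialgebraic family of payoffs that he can produce with exponentially small error. The family will be rich enough to leave every lexicographic half-space that is not forced.

Keep $S$, $M_j$, $n_0$ and $\beta$ from Section 5.3. The *total* of a stretch of play is the sum of the vectors $(v(i_t,j_t),1)\in\mathbb R^{d+1}$ over its stages. We use the maximum norm for payoff vectors, so the norm of a total equals its last coordinate, the number of stages. For matrices we use the maximal absolute row sum. Let $R_j$ be the matrix with rows $(v(p_s,j),1)$, $s\in S$. Beliefs $b\in\Delta(S)$ are row vectors.

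A *random word* is a random finite sequence of actions, drawn privately by player 2 and independently of the play. By Kuhn's theorem he may use such randomization.

For a stochastic matrix $M$ put

$$\Pi=\lim_{t\to\infty}\exp(t(M-\mathrm{Id})),\qquad D=\int_0^\infty\big(\exp(t(M-\mathrm{Id}))-\Pi\big)\,dt .$$

Here $\Pi$ is the projection onto the kernel of $\mathrm{Id}-M$ along its image, and $D=(\mathrm{Id}-M+\Pi)^{-1}-\Pi$. Both are semialgebraic functions of $M$. Both lie in the algebra generated by $\mathrm{Id}$ and $M$, and

$$M\Pi=\Pi^2=\Pi,\qquad \Pi D=0,\qquad D-MD=\mathrm{Id}-\Pi .\tag{4}$$

A *plan* is an expression built by the rules in the table below, with parameters $\theta\in(0,1)$. Its *size* is its number of symbols, each parameter counting as one. To a plan $e$ we attach a random word $W_e(L)$ for each real $L\ge1$, a stochastic matrix $M_e$, and a matrix $R_e$ of polynomials in $L$. All copies of words are independent.

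| Plan | Word | $M$ | $R$ |
|---|---|---|---|
| $\varnothing$ | empty | $\mathrm{Id}$ | $0$ |
| $j$ | the action $j$ | $M_j$ | $R_j$ |
| $ef$ | $W_e$, then $W_f$ | $M_eM_f$ | $R_e+M_eR_f$ |
| $\theta e+(1-\theta)f$ | $W_e$ with probability $\theta$, otherwise $W_f$ | $\theta M_e+(1-\theta)M_f$ | $\theta R_e+(1-\theta)R_f$ |
| $e^{[\theta]}$ | $k\ge0$ copies of $W_e$ with probability $\theta(1-\theta)^k$ | $\theta(\mathrm{Id}-(1-\theta)M_e)^{-1}$ | $(1-\theta)(\mathrm{Id}-(1-\theta)M_e)^{-1}R_e$ |
| $e^\sharp$ | a Poisson$(L)$ number of copies of $W_e$ | $\Pi$ | $(L\Pi+D)R_e$ |

In the last row, $\Pi$ and $D$ are those of $M_e$. The matrices $M_e$ and $R_e(L)$ approximate the transition matrix and the expected total of $W_e(L)$ for large $L$.

A *cycle* is a pair $(e,b)$ with $b\in\Delta(S)$ and $bM_e=b$. It is *ergodic* if $b$ is the stationary distribution of a recurrent class of $M_e$.

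**Lemma 4.** *There is $N_0$, depending only on $|S|$, $|J|$ and $d$, with the following property. If the half-space (1) is not forced, there is a cycle $(e,b)$, with $e$ of size at most $N_0$, such that $\varphi(bR_e(L))<_{\rm lex}0$ for all $L$.*

Call $x\in\mathbb R^d$ *$\varepsilon$-sustainable* if there are a nonempty $U\subseteq S$, a random word $W$ and a real $m\ge1$ such that, when $W$ is played from any state in $U$, its total $Y$ satisfies

$$\mathbf E\|Y-m(x,1)\|\le\varepsilon m,$$

and the final state is in $U$ with probability at least $1-\varepsilon$.

The plans of size at most $N_0$ are parametrized by finitely many open cubes. Let $\mathcal C$ be the set of ergodic cycles $(e,b)$ for which $e$ has size at most $N_0$ and $bR_e$ is not the zero polynomial. This set is semialgebraic.

**Lemma 5.** *There is a semialgebraic function $\kappa\ge1$ on $\mathcal C$ such that, for $(e,b)\in\mathcal C$ and $L\ge\kappa=\kappa(e,b)$, we have $bR_e(L)=T\,(x,1)$, where $T>0$ and $x$ is $\kappa\exp(-L/\kappa)$-sustainable.*

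**Lemma 6.** *There is a constant $c$ such that, for all small $\varepsilon>0$, every convex combination of $\varepsilon$-sustainable points is within $c\sqrt\varepsilon$ of $F$.*

We deduce Lemma 3 from these statements. For $t\ge1$ let $G(t)$ be the convex hull of all the points $x$ given by Lemma 5 with $(e,b)\in\mathcal C$ and $L\ge\kappa(e,b)^2t$. These points are $\exp(-t)$-sustainable, since $\kappa\exp(-\kappa t)\le\exp(-t)$. By Lemma 6, for large $t$,

$$\delta(t):=\sup_{x\in G(t)}d(x,F)\le c\exp(-t/2).$$

By the theorems of Carathéodory and Tarski–Seidenberg, $\delta$ is semialgebraic. A nonnegative semialgebraic function of one variable is either eventually zero or eventually bounded below by a negative power of $t$ (see Bochnak et al., 1998, Chapter 2). Hence $G(t)\subseteq F$ for some $t$, which we fix. This is the only use of the assumption that $F$ is semialgebraic.

Suppose that the half-space (1) is not forced, and take $(e,b)$ from Lemma 4. Write $b$ as a convex combination of the stationary distributions $b_1,\dots,b_k$ of the recurrent classes of $M_e$. Choose $L$ with $L\ge\kappa(e,b_l)^2t$ whenever $(e,b_l)\in\mathcal C$. Some $l$ satisfies $\varphi(b_lR_e(L))<_{\rm lex}0$. Then $(e,b_l)\in\mathcal C$, and the associated point of $G(t)$ lies outside the half-space. So $G(t)$ satisfies condition (c) of Theorem 2 and has a menu. ∎

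### 5.5. Proof of Lemma 4

Say that a plan $e$ *gains from* $b$ if, for some $k$, the polynomials $\varphi_1(bR_e),\dots,\varphi_{k-1}(bR_e)$ are zero and $\varphi_k(bR_e)$ is a negative constant. If $e$ gains from $b$ and $f$ gains from $bM_e$, then $ef$ gains from $b$. We seek a *gaining cycle*, meaning a cycle $(e,b)$ in which $e$ gains from $b$.

A *trap* is a pair $(K,\mathcal E)$ with the following properties:

- $K$ is a nonempty intersection of $\Delta(S)$ with a linear subspace;
- $\mathcal E$ is a finite set of plans;
- for each $b\in K$, some $e\in\mathcal E$ gains from $b$ and satisfies $bM_e\in K$.

We have $bR_j=(v(p,j),1)$ for $p=\sum_sb_sp_s$. Since the half-space is not forced, $(\Delta(S),J)$ is a trap.

Given a trap $(K,\mathcal E)$, we construct either a gaining cycle or a trap $(K',\mathcal E')$ with $\dim K'<\dim K$. The number and sizes of the plans constructed will be bounded in terms of $|S|$, $d$ and the total size of $\mathcal E$. The dimension can drop at most $|S|-1$ times, so the lemma follows.

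Call $e$ a *$k$-move* if $KM_e\subseteq K$ and, for all $b\in K$, the polynomials $\varphi_1(bR_e),\dots,\varphi_{k-1}(bR_e)$ are zero and $\varphi_k(bR_e)$ is constant in $L$. This constant is a linear function of $b\in\operatorname{span}K$, which we call the *yield*. We call $k$ the *level* of the move.

A $k$-move is also a $k'$-move with zero yield for each $k'<k$. Mixtures, products and geometric repetitions $e^{[\theta]}$ of $k$-moves are $k$-moves. If $e$ and $e'$ are $k$-moves with yields $\ell$ and $\ell'$, then $ee'$ has yield $\ell(b)+\ell'(bM_e)$.

**Step 1** *(Finding a relation).* A *relation* is a nonempty finite family of moves $e_a$, with levels $k_a$ and yields $\ell_a\not\equiv0$, together with weights $q_a>0$, such that

$$\lambda:=\sum_aq_a\ell_a\le0\quad\text{on }K.\tag{5}$$

The levels in a relation may differ.

Fix $e\in\mathcal E$ and $k$. Consider the beliefs $b\in K$ for which $bM_e\in K$, the first $k-1$ coordinates of $\varphi(bR_e)$ vanish, and the $k$th is constant in $L$. They form the intersection of $K$ with a linear subspace. Either this intersection is $K$, in which case $e$ is a $k$-move, or it is nowhere dense in $K$.

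Outside these finitely many nowhere dense sets, the definition of a trap provides a move in $\mathcal E$ with negative yield. By continuity, the minimum of the nonzero yields of moves in $\mathcal E$ is nonpositive throughout $K$. The minimax theorem gives a convex combination of these yields that is nonpositive on $K$. Dropping zero weights leaves a relation.

**Step 2** *(Removing the drift).* Let $k$ be the largest level in the relation. Let $P$ be the set of indices with $k_a=k$, and $Q$ the set of the others. Scale the weights so that $\sum_{a\in P}q_a=1$. The mixture $f=\sum_{a\in P}q_ae_a$ is a $k$-move with yield $\ell=\sum_{a\in P}q_a\ell_a$.

Write $M=M_f$, with associated matrices $\Pi$ and $D$. The set $K$ is invariant under $\exp(t(M-\mathrm{Id}))$ for $t\ge0$ and under $\Pi$. Its span is invariant under $D$.

For $b\in K$ the pair $(f,b\Pi)$ is a cycle. Unless one of these cycles is gaining, $\ell(b\Pi)\ge0$ on $K$. Then (5) gives

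$$\sum_{a\in Q}q_a\ell_a(b\Pi)\le-\ell(b\Pi)\le0\qquad(b\in K).\tag{6}$$

The first $k-1$ coordinates of $\varphi(bR_{f^\sharp})$ vanish on $K$. So for $a\in Q$ the plan $f^\sharp e_a$ is a $k_a$-move with yield $\ell_a(b\Pi)$. If these yields are not all identically zero, then by (6) the nonzero ones form a relation whose largest level is below $k$. In that case we restart Step 2 with this relation, which can happen at most $d$ times.

We may therefore assume that these yields vanish. With (6) this gives

$$\ell_a(b\Pi)=0\ \ (a\in Q),\qquad \ell(b\Pi)=0\qquad\text{for all }b\in K.\tag{7}$$

In particular, $f^\sharp$ is a $k$-move with yield $h(b):=\ell(bD)$.

**Step 3** *(A plan with matrix $\Pi+\gamma D$).* Put $n=|S|$ and

$$D_\theta=(\mathrm{Id}-(1-\theta)M)^{-1}(\mathrm{Id}-\Pi),$$

so that $D_\theta\to D$ as $\theta\to0$. By (4),

$$D=\sum_{l=0}^{n-1}(M^l-\Pi)+M^n(D-D_\theta)+M^nD_\theta .$$

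The middle term tends to zero. It is a polynomial in $M$ multiplied by $\mathrm{Id}-\Pi$, so by the Cayley–Hamilton theorem it lies in the span of the matrices $M^l-\Pi$, $l<n$. For small $\theta$ we therefore have

$$D=\sum_{l<n}c_l(M^l-\Pi)+M^nD_\theta\qquad\text{with all }c_l>0.$$

The plan $f^nf^{[\theta]}$ has matrix $\Pi+\theta M^nD_\theta$. Mix the plans $f^0=\varnothing,f,\dots,f^{n-1}$ and $f^nf^{[\theta]}$ with weights proportional to $c_0,\dots,c_{n-1}$ and $1/\theta$. The result is a $k$-move $u$ with $M_u=\Pi+\gamma D$ for some $\gamma>0$.

**Step 4** *(Moves into $K\Pi$).* Define $k_a$-moves $w_a$, with yields $g_a$, by

$$w_a=e_af^\sharp,\qquad g_a(b)=\ell_a(b)+h(bM_{e_a})\qquad(a\in P),$$

$$w_a=u\,e_af^\sharp,\qquad g_a(b)=\gamma\,\ell_a(bD)\qquad(a\in Q).$$

The second formula for the yield uses (7) and $k_a<k$. Every $w_a$ maps $K$ into $K\Pi$. By (4) and (7),

$$\sum_{a\in P}q_ag_a(b)=\ell(b)+\ell(bMD)=h(b).\tag{8}$$

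Since $\lambda(b\Pi)=0$ by (7), it follows from (5) that for $b\in K$,

$$\sum_{a\in P}q_ag_a(b)+\frac1\gamma\sum_{a\in Q}q_ag_a(b)=\lambda(bD)=\int_0^\infty\lambda\big(b\exp(t(M-\mathrm{Id}))\big)\,dt\le0 .\tag{9}$$

We claim that all the $g_a$ vanish on $K\Pi$, unless some $w_a$ gives a gaining cycle. For $a\in Q$ they vanish because $\Pi D=0$.

For $a\in P$, the linear maps $b\mapsto bM_{e_a}\Pi$ send the polytope $K\Pi$ into itself, and their $q$-average is the identity on it. Each of them therefore fixes every vertex of $K\Pi$, and hence every point. So $(w_a,b)$ is a cycle for every $b\in K\Pi$. If none of these cycles is gaining, then $g_a\ge0$ on $K\Pi$ for all $a\in P$. As $h=0$ on $K\Pi$, equation (8) proves the claim.

**Step 5** *(A smaller trap).* Let $K'=\{b\in K:g_a(b)=0\text{ for all }a\}$. This set contains $K\Pi$, so it is nonempty. If it were all of $K$, then (8) would give $h\equiv0$, and hence $\ell_a=g_a\equiv0$ for $a\in P$. This is excluded in a relation. Thus $\dim K'<\dim K$.

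By (9), at every point of $K\setminus K'$ some $g_a$ is negative. The plan $w_a$ gains from that point and leads into $K'$.

Now let $b\in K'$, and take $e\in\mathcal E$ that gains from $b$ with $bM_e\in K$. Either $bM_e\in K'$, or some $ew_a$ gains from $b$ and leads into $K'$. So $K'$, together with the plans $e$ and $ew_a$ for $e\in\mathcal E$, is a trap. ∎

### 5.6. Proof of Lemma 5

Consider nonnegative functions of $L\ge1$ and of a plan of size at most $N_0$, or of a cycle in $\mathcal C$. Call such a function *moderate* if it is at most $\kappa L^a$, and *negligible* if it is at most $\kappa\exp(-L/\kappa)$. Here $a$ is a constant, and $\kappa\ge1$ is some semialgebraic function of the plan or cycle. Sums and fixed positive powers of negligible functions are negligible. So is the product of a negligible function and a moderate one.

**Step 1** *(Accuracy of the table).* For a stochastic matrix $M$, the eigenvalues of $B=\mathrm{Id}-M+\Pi$ have positive real parts. The equation $B^{\mathsf T}X+XB=\mathrm{Id}$ therefore has a unique solution $X$, which is positive definite and depends semialgebraically on $M$. Along $\dot z=-Bz$, the derivative of $z^{\mathsf T}Xz$ is $-z^{\mathsf T}z$. Since $\exp(t(M-\mathrm{Id}))-\Pi=\exp(-tB)(\mathrm{Id}-\Pi)$, we obtain

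$$\|\exp(t(M-\mathrm{Id}))-\Pi\|\le\kappa\exp(-t/\kappa)\qquad(t\ge0),\tag{10}$$

with $\kappa$ semialgebraic in $M$.

Let $\tilde M_e$ and $\tilde R_e$ be the true transition matrix and the matrix of expected totals of $W_e(L)$. We claim that $\|\tilde M_e-M_e\|$ and $\|\tilde R_e-R_e\|$ are negligible, and that $\|R_e\|$ and $\mathbf E|W_e|^2$ are moderate, where $|W|$ denotes length.

The proof is by induction on the plan. The two moderate bounds are immediate, since a random number $k$ of copies of $W$ has expected squared length at most $\mathbf Ek^2\,\mathbf E|W|^2$. For products, mixtures and geometric repetitions, the true matrices obey the recursions in the table. The inverses that occur have norm $1/\theta$, so the errors stay negligible. For the last rule,

$$\tilde M_{e^\sharp}=\exp(L(\tilde M_e-\mathrm{Id})),\qquad \tilde R_{e^\sharp}=\int_0^L\exp(t(\tilde M_e-\mathrm{Id}))\,dt\ \tilde R_e .$$

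Replacing $\tilde M_e$ by $M_e$ changes $\exp(t(\tilde M_e-\mathrm{Id}))$ by at most $t\|\tilde M_e-M_e\|$, because both exponentials are stochastic. Together with (10), this completes the induction.

**Step 2** *(The length is positive).* Let $(e,b)\in\mathcal C$ and $y=bR_e(L)$, and let $T$ be the last coordinate of $y$. Let $\nu=\kappa_0\exp(-L/\kappa_0)$ bound both errors in Step 1.

The vector $y$ is a nonzero polynomial in $L$ of bounded degree, with semialgebraic coefficients. Hence there is a semialgebraic $\kappa_1\ge1$ with $\|y\|\ge1/\kappa_1$ for $L\ge\kappa_1$. The norm of $b\tilde R_e$ equals its last coordinate, so $T\ge\|y\|-2\nu$. Once $L$ exceeds a semialgebraic threshold, we therefore have

$$\nu\le1,\qquad T\ge\frac1{2\kappa_1},\qquad \nu^{-1/2}T\ge1 .$$

Write $y=T\,(x,1)$.

**Step 3** *(Concentration).* Let $U$ be the support of $b$, a recurrent class of $M_e$. Let $W$ consist of $k=\lceil\nu^{-1/2}\rceil$ copies of $W_e(L)$, and put $m=kT\ge1$. Start in $s_0\in U$. Denote by $Y_l$ the total of the $l$th copy and by $s_l$ the state after it. The probability that some $s_l$ lies outside $U$ is at most $kν\le2\sqrt\nu$.

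Let $\rho(s)$ and $g(s)$ be the rows of $\Pi R_e$ and $DR_e$, where $\Pi$ and $D$ belong to $M_e$. Both have moderate norm, and $\rho=y$ on $U$. Put

$$\xi_l=Y_l-\rho(s_{l-1})+g(s_l)-g(s_{l-1}).$$

By (4), the conditional mean of $\xi_l$ given the past is row $s_{l-1}$ of

$$(\tilde R_e-R_e)+(\tilde M_e-M_e)DR_e .$$

Its norm is at most $\nu$ times a moderate function. The second moment of $\xi_l$ is moderate. Now

$$\sum_{l\le k}Y_l-ky=\sum_{l\le k}\xi_l+\sum_{l\le k}\big(\rho(s_{l-1})-y\big)+g(s_0)-g(s_k).$$

Orthogonality of martingale differences gives, for a moderate $C$,

$$\mathbf E\Big\|\sum_{l\le k}Y_l-m(x,1)\Big\|\le C\big(\sqrt k+k\nu+k^2\nu+1\big).$$

After division by $m\ge k/(2\kappa_1)$, the right side is at most a moderate multiple of $\nu^{1/4}$, and so is negligible. Take $\kappa$ larger than the threshold of Step 2 and than the functions in the negligible bounds. ∎

### 5.7. Proof of Lemma 6

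In a *reset*, player 2 plays uniformly for a number of stages drawn uniformly from $\{0,\dots,|S|-1\}$. There is $c_0>0$ such that a reset leads from any state of $S$ to any state of $S$ with probability at least $c_0$.

Let $\varepsilon\le1/16$, and let $x$ be $\varepsilon$-sustainable with data $(U,W,m)$. Then $\mathbf E\big||W|-m\big|\le\varepsilon m$, and consequently $\|x\|\le1+2\varepsilon\le2$.

A *phase* consists of $k$ independent copies of $W$, called blocks. A block *fails* if its total $Y$ satisfies $\|Y-m(x,1)\|>\sqrt\varepsilon\,m$. Player 2 observes whether a block fails. He inserts a reset before the first block and before each block that follows a failure. Assume that the phase starts in $S$.

To count failures, imagine the phase continued forever, and call the blocks between consecutive resets a *run*. A block that starts in $U$ passes the test and ends in $U$ with probability at least $1-2\sqrt\varepsilon$. Put $r=\lfloor1/(4\sqrt\varepsilon)\rfloor\ge1/(8\sqrt\varepsilon)$. Given everything before its reset, a run has at least $r$ blocks with probability at least $c_0/2$.

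Let $V$ be the number of runs that begin among the first $k$ blocks. At most $k/r+1$ of them have $r$ or more blocks, so

$$\mathbf EV\le\frac2{c_0}\big(8\sqrt\varepsilon\,k+1\big).$$

The phase contains $V$ resets and at most $V$ failures. A failed block satisfies $\|Y-m(x,1)\|\le3m+\big||W|-m\big|$, and the law of $|W|$ does not depend on the state. The total $Y^*$ of the phase therefore satisfies

$$\mathbf E\|Y^*-km(x,1)\|\le km(\sqrt\varepsilon+\varepsilon)+(3m+|S|)\,\mathbf EV\le c_1(\sqrt\varepsilon\,k+1)\,m,\tag{11}$$

where $c_1$ depends only on the automaton.

Now let $x=\sum_a\alpha_ax_a$ be a convex combination of $\varepsilon$-sustainable points, with associated numbers $m_a$, and let $\Lambda$ be large. Player 2 plays uniformly for $n_0$ stages. He then plays, for each $a$ in turn, a phase of $\lceil\alpha_a\Lambda/m_a\rceil$ blocks for $x_a$.

Condition on the state being in $S$ after the first $n_0$ stages. By (11), the expected distance between the overall total and $\Lambda(x,1)$ is at most $c_1\sqrt\varepsilon\,\Lambda+O(1)$ as $\Lambda\to\infty$. So for large $\Lambda$ this distance is at most $3c_1\sqrt\varepsilon\,\Lambda$ with unconditional probability at least $\beta/2$.

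If $3c_1\sqrt\varepsilon\le1/2$, then on this event the last phase ends at a stage $n\ge\Lambda/2$ with $\|\bar x_n-x\|\le18c_1\sqrt\varepsilon$. The number $N$ in Definition 1 does not depend on the strategy of player 2, so we may take $\Lambda\ge2N$. Applying that definition with $\eta=\beta/2$ and an arbitrarily small tolerance gives $d(x,F)\le18c_1\sqrt{d\varepsilon}$. ∎

### 5.8. Proof of Theorem 3

The function $\psi$ is continuous, increasing and convex on $[0,\infty)$, and positive for $x>0$. The reply function of Section 2 shows that no convex subset of $F_\infty$ has a menu. By Lemma 2, no automaton approaches $F_\infty$ openly.

Consider the two-state automaton of Section 2. Write $\bar x_n=(x,y)$, and let $\rho$ be the frequency of $R$ in the first $n$ stages. Each $o(1)$ below is an average of bounded martingale differences plus $O(1/n)$. By the Azuma–Hoeffding inequality, it tends to zero in the uniform sense of Definition 1.

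Given the past and the current state, the pair $(B,L)$ is exactly as likely as the event that the automaton falls asleep at that stage. The automaton falls asleep at most $\rho n+1$ times. The frequency of $(T,R)$ is at most $\rho$, and so

$$x\le2\rho+o(1).$$

Let $b_t$ be the probability that the automaton is awake at stage $t$, given the past actions. After $R$ we have $b_{t+1}=1$. After $L$, Bayes' rule gives $b_{t+1}\ge b_t/4$. So at a stage preceded by exactly $m$ consecutive plays of $L$, the action $B$ has conditional probability at least $4^{-m}/2$. Over the $\rho n$ stages at which $R$ is played, these numbers $m$ sum to at most $n$. Jensen's inequality gives

$$y\ge\tfrac\rho2\,4^{-1/\rho}-o(1)=\psi(2\rho)-o(1).$$

Since $\psi$ is increasing and uniformly continuous on bounded intervals, the automaton approaches $F_\infty$. ∎

### 5.9. Proof of Theorem 4

(i) Consider the game

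| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $T$ | $-1$ | $1$ | $1$ | $0$ |
| $C$ | $1$ | $-1$ | $0$ | $0$ |
| $B$ | $-1$ | $1$ | $0$ | $-1$ |

The only mixed action that forces $[0,\infty)$ is $p^+=(\frac12,\frac12,0)$. The only one that forces $(-\infty,0]$ is $p^-=(0,\frac12,\frac12)$. Together they form a menu for $\{0\}$. The polytope $Z$ of Section 5.2 is a segment, so the automaton constructed there has two states.

Suppose that a strategy with recall $k$ approaches $\{0\}$. It does so openly, so Section 5.3 gives $x_\mu=0$ for all $\mu\in\Omega$. As $\Omega$ has an element with full support, $x_\mu$ vanishes on the whole linear space defined by (3). It is therefore a linear combination of these equations: there is $h:S\to\mathbb R$ with

$$v(p_s,j)=h(s)-\sum_{s'}M_j(s,s')h(s')\qquad\text{for all }s\in S,\ j\in J.$$

If $s$ maximizes $h$, the right side is nonnegative, so $p_s=p^+$. Since $v(p^+,1)=0$, every possible successor of $s$ under column 1 also maximizes $h$. This includes the successor after the pair $(C,1)$. Repeating the argument, we find that the list of $k$ copies of $(C,1)$ is a state at which $p^+$ is played. Starting from a minimizer of $h$, we find in the same way that $p^-$ is played at this state, a contradiction.

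(ii) Necessity follows from Lemma 2. For sufficiency, player 1 stores the state of an automaton in his own actions. This device is standard for bounded recall; Lehrer and Solan (2009) use a form of it to mark blocks.

Take the automaton of Lemma 1 for the action set $I_0$, and label its states by binary strings of length $w$. Divide time into blocks of length $2w+3$. The first coordinate of player 1's action follows the automaton. In each block the second coordinate spells

$$1\,1\,0\,c_1\,0\,c_2\,0\cdots c_w\,0,$$

where $c_1\cdots c_w$ labels the state at the first stage of that block. Replace this strategy by the equivalent behavior strategy, which plays the conditional law of the next action given the past actions.

The last completed block reveals the state at its own first stage. By the Markov property, the conditional law of the next action depends only on the play since that stage. The pattern $11$ occurs only at the start of a block, so that stage can be located within the last $2(2w+3)$ action pairs. From the third block on, the behavior strategy is thus a fixed function of these pairs.

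As virtual memory, take any two full blocks that occur with positive probability. The resulting bounded-recall strategy generates the same payoffs as the automaton started from some distribution over its states. By Lemma 1, it approaches the target. ∎
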